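# Muon-LoGo Convergence: A Short Proof with One Comparison Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon-LoGo switches between full and blockwise orthogonalization, and its convergence theorem (Shen and Li, 2026) allows errors in both the momentum and the orthogonalized direction. The existing proof measures descent by the dual norm of the momentum and then converts back to the gradient. We give a simpler proof that avoids this detour. We move the orthogonalization error into a comparison point in the unit ball. Testing the exact oracle against this point handles both errors in one line. After summation, a single inequality gives both the best-iterate bound and the asymptotic claim. All hypotheses and constants are unchanged. The argument also covers several matrices that choose their geometries independently.

## 1 Introduction

Muon moves a weight matrix along an approximate polar factor of its momentum (Jordan et al., 2024). For a sharded matrix, this factor can be computed globally or shard by shard. Muon-LoGo makes the choice adaptively, and Shen and Li (2026, Theorem 1) prove a stationarity bound for every sequence of choices.

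The central task is to show that the computed direction aligns with the gradient. Two errors interfere: the oracle receives the momentum instead of the gradient, and its answer is only approximate. The existing proof treats them through a chain of coupled dual-norm estimates.

We replace this chain with **one comparison**. Shrinking the polar factor of the true gradient leaves room in the unit ball for the orthogonalization error. The resulting point is feasible, so it cannot outperform the exact oracle.

This paper makes three contributions.

- We derive the alignment estimate from one feasible point and one Hölder inequality. The norm of the momentum never appears.
- We prove all three conclusions of the theorem with their original constants. The asymptotic conclusion needs no separate contradiction argument. Appendix B.1 contains the whole proof and invokes no earlier lemma.
- We extend the bound to independent decisions across matrices, a case that Shen and Li leave to future work.

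## 2 Related Work

**Inexact orthogonalization.** Pethick et al. (2025) and Kovalev (2025) analyze exact Muon as linear optimization over a norm ball. Shulgin et al. (2025) introduce the additive error model used here. Their Theorem 1 is the best-iterate bound for one norm and exact gradients. Their Lemma 2 includes momentum, and its proof takes the same route as that of Shen and Li. These are the simplest earlier proofs we know, and Section 6.1 compares that route with ours. Qian and Richtárik (2026) weaken the error model. A radius reduced by the oracle error also occurs in the hypotheses of their star-convex results.

**Mixed geometries.** Khaled et al. (2025) analyze periodic switching between the operator and block-spectral norms. Riabinin et al. (2025), Shulgin et al. (2025), and Qian and Richtárik (2026) treat several layers with a fixed norm on each. Our extension borrows their summation over layers.

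**Conditional gradient methods.** Testing a linear oracle against a feasible point is the standard way to handle gradient error in Frank–Wolfe methods (Jaggi, 2013; Freund and Grigas, 2016; Mokhtari et al., 2020). Islamov et al. (2026) test an exact norm-ball oracle against the steepest direction of the true gradient. Our comparison reduces to this known argument when orthogonalization is exact. What we add is a shifted comparison point that makes the same argument cover inexact, possibly infeasible directions.

## 3 Background and Motivation

**Geometries.** Split $X\in\mathbb R^{m\times n}$ into column blocks $[X^{(1)},\dots,X^{(K)}]$. The full and blockwise geometries have norms
$$
\|X\|_{\mathrm F}=\|X\|_{\mathrm{op}},
\qquad
\|X\|_{\mathrm B}=\max_b\|X^{(b)}\|_{\mathrm{op}},
$$
where F stands for "full". Write $\langle Y,X\rangle=\operatorname{tr}(Y^\top X)$, and let $\|\cdot\|_*$ be the nuclear norm. The dual norms are $\|Y\|_{\mathrm F,*}=\|Y\|_*$ and $\|Y\|_{\mathrm B,*}=\sum_b\|Y^{(b)}\|_*$. We use them only through Hölder's inequality $\langle Y,X\rangle\le\|Y\|_{j,*}\|X\|_j$.

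**Updates.** Step $t$ has a momentum matrix $M_t$, a geometry $j_t\in\{\mathrm F,\mathrm B\}$, and a stepsize $\eta_t>0$. The exact oracle direction and the update are
$$
U_t\in\operatorname*{arg\,max}_{\|U\|_{j_t}\le1}\langle M_t,U\rangle,
\qquad
X_{t+1}=X_t-\eta_t\widehat U_t,
\tag{1}
$$
where $\widehat U_t$ is the computed approximation to $U_t$. Muon-LoGo chooses $j_t$ by thresholding a shard statistic. We allow any rules, random or adaptive, for choosing $M_t$, $j_t$, and $\eta_t$.

## 4 Method

Consider one step with gradient $g$, exact direction $U$, and computed direction $\widehat U$ within distance $\delta<1$ of $U$.

The ideal direction is the polar factor $V$ of $g$, which lies in the unit ball of both geometries. We want $\widehat U$ to do nearly as well as $(1-\delta)V$. The oracle, however, only compares $U$ with other feasible points. We therefore translate the pair $\bigl(\widehat U,(1-\delta)V\bigr)$ until its first member is $U$. Its second member becomes the **comparison point**
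$$
C=(1-\delta)V+(U-\widehat U).
$$
The two summands have norms at most $1-\delta$ and $\delta$, so $C$ is feasible. This point is used only in the analysis.

## 5 Theoretical Analysis

We now state the theorem of Shen and Li in full. Appendix A states the extension to several matrices, and Appendix B proves both results.

**Theorem 1 (Per-matrix adaptive mixed-geometry convergence).** Let $f:\mathbb R^{m\times n}\to\mathbb R$ be differentiable with $f\ge f_\star$. Suppose that constants $L_{\mathrm F},L_{\mathrm B}\ge0$ satisfy
$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac{L_j}{2}\|Y-X\|_j^2
\tag{2}
$$
for all $X,Y$ and both $j$. Write $g_t=\nabla f(X_t)$ for the iterates (1), and suppose that almost surely, for every $t$,
$$
\|M_t-g_t\|_{j_t,*}\le\nu_t,
\qquad
\|\widehat U_t-U_t\|_{j_t}\le\delta_t<1.
\tag{3}
$$
The bounds $\nu_t$ and $\delta_t$ may be random. Set $\Delta_0=f(X_0)-f_\star$, $L_t=L_{j_t}$, and
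$$
\mathcal E_T=2\sum_{t<T}\eta_t\nu_t+\frac12\sum_{t<T}L_t\eta_t^2(1+\delta_t)^2.
$$
Then the following hold almost surely.

**(a)** For every $T\ge1$,
$$
\sum_{t<T}\eta_t(1-\delta_t)\|g_t\|_*\le\Delta_0+\mathcal E_T.
$$

**(b)** For every $T\ge1$,
$$
\min_{0\le t<T}\|g_t\|_*\le\frac{\Delta_0+\mathcal E_T}{\sum_{t<T}\eta_t(1-\delta_t)}.
$$

**(c)** We have $\liminf_{t\to\infty}\|g_t\|_*=0$, provided that
$$
\sum_t\eta_t=\infty,\qquad
\sum_t\eta_t^2<\infty,\qquad
\sup_t\delta_t<1,\qquad
\frac{\sum_{t<T}\eta_t\nu_t}{\sum_{t<T}\eta_t}\to0.
$$

## 6 Analysis

### 6.1 Comparison with the Earlier Proof

With the step index suppressed, both proofs rest on the alignment estimate
$$
(1-\delta)\|g\|_*-\langle g,\widehat U\rangle\le2\nu.
$$
The earlier proof reaches it in five stages.

1. It identifies the oracle value $\langle M,U\rangle$ with $\|M\|_{j,*}$.
2. A Hölder inequality gives $\langle M,\widehat U\rangle\ge(1-\delta)\|M\|_{j,*}$.
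3. A second Hölder inequality and a bound on $\|\widehat U\|_j$ give $\langle M-g,\widehat U\rangle\le(1+\delta)\nu$.
4. The reverse triangle inequality replaces $\|M\|_{j,*}$ by $\|g\|_{j,*}-\nu$.
5. The estimates are combined, the terms $\pm\delta\nu$ cancel, and $\|g\|_{j,*}$ is compared with $\|g\|_*$.

Our proof checks that $C$ is feasible and then writes the single line (4). It uses each error bound once in this estimate, whereas the earlier proof uses each twice. The oracle value, the reverse triangle inequality, one Hölder inequality, and the cancellation all disappear. The price is two immediate triangle inequalities, $\|C\|_j\le1$ and $\|C-U\|_j\le2$. The feasibility of $V$ takes the place of the dual-norm comparison.

Smoothness and telescoping are common to both proofs. Shen and Li then prove (c) by a separate contradiction argument. We read (b) and (c) from the same inequality (5).

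### 6.2 Why the Momentum Constant Is Two

In the earlier proof, the coefficient of $\nu$ arises as $(1-\delta)+(1+\delta)$. Here it is the diameter of the unit ball, which explains why it depends on neither $\delta$ nor the geometry.

The alignment estimate admits no smaller coefficient. For $0<\varepsilon<\nu$, take
$$
M=\operatorname{diag}(1,\varepsilon),\quad
g=\operatorname{diag}(1,\varepsilon-\nu),\quad
U=I,\quad
\widehat U=\operatorname{diag}(1-\delta,1+\delta).
$$
With one column per block, $U$ is the exact direction and (3) holds in either geometry. The left side of the estimate equals $2(\nu-\varepsilon)$, which tends to $2\nu$ as $\varepsilon\to0$.

## 7 Conclusion

Orthogonalization error can be absorbed into a feasible comparison point. The usual argument for an exact linear oracle then proves the Muon-LoGo convergence theorem at full strength, in both geometries at once.

## 8 Limitations

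The earlier proof is already elementary, so the saving is a few estimates and a separate limit argument. The rate is unchanged. As in the original theorem, the bounds (3) are hypotheses, and we do not derive them for a particular momentum rule or Newton–Schulz scheme. Since the result holds for every switching rule, it does not distinguish the Muon-LoGo rule from others.

## Appendix A Auxiliary Theoretical Results

The following extension is not needed for Theorem 1.

**Corollary 1 (Independent matrix-level decisions).** Let $f\ge f_\star$ be a differentiable function of $J$ matrices $X=(X^1,\dots,X^J)$. Suppose that each pattern $p\in\{\mathrm F,\mathrm B\}^J$ has constants $L_{p,i}\ge0$ such that, for all $X,D$,
$$
f(X+D)\le f(X)+\sum_{i=1}^J\Bigl(\langle\nabla_if(X),D^i\rangle+\frac{L_{p,i}}2\|D^i\|_{p_i}^2\Bigr).
$$
Update all matrices simultaneously by (1), using any adaptive pattern $p(t)$ and stepsizes $\eta_{t,i}>0$. Suppose that matrix $i$ satisfies (3) almost surely, with gradient $g_{t,i}=\nabla_if(X_t)$ and bounds $\nu_{t,i},\delta_{t,i}$. Define $\mathcal E_{T,i}$ as in Theorem 1 from these quantities and $L_{p(t),i}$. Then, almost surely,
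$$
\sum_{t<T}\sum_i\eta_{t,i}(1-\delta_{t,i})\|g_{t,i}\|_*\le\Delta_0+\sum_i\mathcal E_{T,i}.
$$
Put $w_t=\min_i\eta_{t,i}(1-\delta_{t,i})$. If $\sum_tw_t=\infty$ and $\sum_i\mathcal E_{T,i}=o\bigl(\sum_{t<T}w_t\bigr)$, then also $\liminf_{t\to\infty}\sum_i\|g_{t,i}\|_*=0$.

By equivalence of norms, the smoothness hypothesis holds with suitable constants whenever $\nabla f$ is Lipschitz.

## Appendix B Proofs

### B.1 Proof of Theorem 1

*Proof.* Fix a sample path on which the hypotheses hold.

**One step.** Suppress the index $t$. Take a singular value decomposition $g=P\Sigma Q^\top$ with $\Sigma$ square, and set
$$
V=PQ^\top,\qquad C=(1-\delta)V+(U-\widehat U).
$$
Then $\langle g,V\rangle=\|g\|_*$. Deleting columns cannot increase the operator norm, so $\|V\|_j\le1$ and hence $\|C\|_j\le(1-\delta)+\delta=1$. Therefore
$$
(1-\delta)\|g\|_*-\langle g,\widehat U\rangle
=\langle g,C-U\rangle
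\le\langle g-M,C-U\rangle
\le2\nu.
\tag{4}
$$
The first inequality holds because $U$ maximizes $\langle M,\cdot\rangle$ on the unit ball. The second is Hölder's inequality, since that ball has diameter two.

**Summation.** Since $\|\widehat U_t\|_{j_t}\le1+\delta_t$, smoothness (2) gives
$$
\eta_t\langle g_t,\widehat U_t\rangle\le f(X_t)-f(X_{t+1})+\tfrac12L_t\eta_t^2(1+\delta_t)^2.
$$
Add $\eta_t$ times (4), sum over $t<T$, and use $f(X_T)\ge f_\star$. This proves (a).

For $0\le s<T$, dropping the first $s$ terms of (a) gives
$$
\min_{s\le t<T}\|g_t\|_*\le\frac{\Delta_0+\mathcal E_T}{\sum_{s\le t<T}\eta_t(1-\delta_t)}.
\tag{5}
$$
The case $s=0$ is (b). For (c), write $S_T=\sum_{t<T}\eta_t$, which tends to infinity. The hypotheses of (c) make the numerator $o(S_T)$, while the denominator is at least $(1-\sup_t\delta_t)(S_T-S_s)$. Letting $T\to\infty$ gives $\inf_{t\ge s}\|g_t\|_*=0$ for every $s$, which is (c). ∎

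### B.2 Proof of Corollary 1

*Proof.* Inequality (4) uses only the oracle condition in (1) and the bounds (3), so it holds for each matrix. Joint smoothness gives
$$
\sum_i\eta_{t,i}\langle g_{t,i},\widehat U_{t,i}\rangle
\le f(X_t)-f(X_{t+1})+\frac12\sum_iL_{p(t),i}\,\eta_{t,i}^2(1+\delta_{t,i})^2.
$$
Add $\eta_{t,i}$ times (4) for each $i$, and sum over $t<T$ to obtain the first claim. For $0\le s<T$, it implies
$$
\min_{s\le t<T}\sum_i\|g_{t,i}\|_*\le\frac{\Delta_0+\sum_i\mathcal E_{T,i}}{\sum_{s\le t<T}w_t}.
$$
Under the additional hypotheses, the right side tends to zero as $T\to\infty$ for every fixed $s$. This proves the second claim. ∎
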